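\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Tight Lower Bounds for Learning-augmented $k$-means and $k$-medians Clustering in Almost-linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In learning-augmented clustering, $m$ points in $\R^d$ come with predicted labels that agree with an optimal clustering up to an error rate $\alpha$. Nguyen, Chaturvedi and Nguyen gave near-linear-time algorithms with approximation factors $1+5\alpha+O(\alpha^2)$ for $k$-means and $1+7\alpha+O(\alpha^2)$ for $k$-medians. We determine how far these factors can be improved in time $m^{1+o(1)}\poly(d)$, assuming that Valiant's light bulb problem needs time $n^{1+\Omega(1)}$ at every constant noise rate. For $k$-means, the best factor is exactly $1/(1-2\alpha)$ for all $\alpha\le 1/4$. For $k$-medians, it is $1+2\alpha+o(\alpha)$. For both problems it tends to infinity as $\alpha\to1/2$, although constant factors are attainable in polynomial time with no predictor. The lower bounds apply to all randomized algorithms, even those that return only an unlabelled set of centers.
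\end{abstract}

\section{Introduction}

Let $P$ be a multiset of $m$ points in $\R^d$. The $k$-medians ($z=1$) and $k$-means ($z=2$) problems ask for a set $C\subset\R^d$ of $k$ centers minimizing
\[
\cost(P,C)=\sum_{p\in P}\min_{c\in C}\|p-c\|^z .
\]
We write $\OPT$ for the minimum. In the learning-augmented setting \cite{EFSWZ,NCN}, the input also contains a predicted partition $P=P_1\cup\dots\cup P_k$. It has \emph{error rate} $\alpha$ if some optimal clustering $P_1^*,\dots,P_k^*$ satisfies
\begin{equation}\label{eq:promise}
|P_i\cap P_i^*|\ge(1-\alpha)\max(|P_i|,|P_i^*|)\qquad\text{for all } i\in[k].
\end{equation}

Nguyen, Chaturvedi and Nguyen \cite{NCN} turn such a prediction into a $(1+O(\alpha))$-approximation for either objective. For fixed $\alpha<1/2$, their algorithms run in time $\tilde O(md)$ however large $k$ is. They are this fast because they process each $P_i$ in isolation. This seems wasteful: the points missing from $P_i$ are elsewhere in the input, and so are the clusters to which its false positives belong. We therefore ask:

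\medskip
\textit{What is the best approximation factor of an algorithm that may use the whole input in any way it likes, but must still run in almost-linear time?}

\subsection{Our Contributions}

By \emph{almost-linear time} we mean $m^{1+o(1)}\poly(d)$ for fixed $\alpha$. Our lower bounds are reductions from the light bulb problem of L.~Valiant \cite{LV}. An instance of $\mathrm{LB}(\nu)$ consists of two lists $a_1,\dots,a_n$ and $b_1,\dots,b_n$ of vectors in $\{\pm1\}^\ell$. The vectors are independent and uniform, except for one hidden pair of indices $(i^*,j^*)$: the vector $b_{j^*}$ is a \emph{$\nu$-noisy copy} of $a_{i^*}$, with each sign flipped independently with probability $\nu$. The task is to find this pair with probability at least $2/3$.

\begin{hypothesis}\label{hyp}
For every constant $\nu\in(0,1/2)$ there is a $\delta>0$ such that, for every $\ell=\polylog n$, no randomized algorithm solves $\mathrm{LB}(\nu)$ in time $O(n^{1+\delta})$.
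\end{hypothesis}

For $k$-means, we show under this hypothesis that for $0<\alpha\le1/4$, no almost-linear-time algorithm achieves a constant factor below $1/(1-2\alpha)$. A trimmed mean achieves exactly this factor in time $O(md)$ (Theorem~\ref{thm:means}).

For $k$-medians, we rule out every factor below $1+2\alpha/(1+4\alpha)$ when $\alpha\le1/20$. We also give a near-linear-time algorithm with factor $1+2\alpha+O(\alpha^{4/3})$ (Theorem~\ref{thm:medians}). Thus the leading constants $5$ and $7$ of \cite{NCN} can both be lowered to $2$, and no further. Table~\ref{tab} compares these results with earlier ones.

\textbf{The barrier at $\alpha=1/2$.} The factors in \cite{NCN} diverge as $\alpha\to1/2$, and that paper argues informally that $1/2$ is where the model should end. In polynomial time nothing has to diverge, since constant factors are possible with no predictor \cite{ANSW}. We show that in almost-linear time the divergence is necessary. For both objectives the factor must be $\Omega((1-2\alpha)^{-1/2})$, and at $\alpha=1/2$ no constant factor is possible (Theorem~\ref{thm:half}).

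\textbf{Limitations.} The reductions and algorithms are unconditional. Hypothesis~\ref{hyp} is an average-case assumption, and we do not derive it from a worst-case conjecture. Our hard instances have $k=\Theta(m)$ and $d=\polylog m$. The upper and lower bounds do not match for $k$-means with $1/4<\alpha<1/2$, and for $k$-medians they match only to first order in $\alpha$.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
Work, Problem & Approx.\ Factor & Error Rate & Time (fixed $\alpha,\epsilon$)\\\hline
\cite{NCN}, $k$-Means & $1+\frac{5\alpha-2\alpha^2}{(1-\alpha)(1-2\alpha)}$ & $[0,1/2)$ & $O(md\log m)$\\
Theorem~\ref{thm:means}, $k$-Means & $\frac1{1-2\alpha}$ & $[0,1/2)$ & $O(md)$\\
\quad lower bound & $\frac1{1-2\alpha}-\epsilon$ & $(0,1/4]$ & $m^{1+\Omega(1)}$\\\hline
\cite{NCN}, $k$-Medians & $1+7\alpha+O(\alpha^2)$ & $(0,1/2)$ & $\tilde O(md)$\\
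\cite{CSMD}, $k$-Medians & $1+(6+\epsilon)\alpha+O(\alpha^2)$ & $(0,1/2)$ & $\tilde O(md)$\\
\cite{FS}, $k$-Medians & $1+\frac{4\alpha}{1-2\alpha}$ & $(0,1/2)$ & $k$ exact medians\\
Theorem~\ref{thm:medians}, $k$-Medians & $1+2\alpha+O(\alpha^{4/3})$ & $(0,1/20]$ & $\tilde O(md)$\\
\quad lower bound & $1+\frac{2\alpha}{1+4\alpha}-\epsilon$ & $(0,1/20]$ & $m^{1+\Omega(1)}$
\end{tabular}
\caption{Algorithms and lower bounds. The lower bounds assume Hypothesis~\ref{hyp}.}\label{tab}
\end{table}

\subsection{Related Work}

The model is due to Ergun et al.\ \cite{EFSWZ}. After \cite{NCN}, Huang et al.\ \cite{HFHZXW} gave faster $k$-means algorithms with factor $1+O(\alpha)$. They also lowered the leading constant for $k$-medians to $6+\epsilon$, in time exponential in $d$. Cheng et al.\ \cite{CSMD} removed the exponential dependence on $d$, and asked whether the factor can be improved without much more time. Fan and Shin \cite{FS} showed that the exact median of each $P_i$ gives the factor $1+4\alpha/(1-2\alpha)$ in any metric. The closest lower bounds that we know of are in \cite{EFSWZ,FS}. They bound the number of labels an algorithm must query, and do not apply once all labels are given.

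The light bulb problem can be solved by hashing in time $n^{1/(1-\nu)+o(1)}$ \cite{Dub}. Algebraic methods do better when the noise is large \cite{GV,KKK,AZ}. All these algorithms have exponent greater than $1$ for every fixed $\nu>0$. Rubinstein \cite{Rub} proved worst-case hardness of approximate closest pair, but for factors close to $1$, which is too small a gap for our construction.

We borrow several ideas. Putting a price on each center is the Lagrangian relaxation used by Jain and Vazirani \cite{JV}. Two candidate truths that explain the same corrupted sample are the usual source of lower bounds in robust statistics. Hybrid arguments, and hiding a challenge among self-made copies, are standard in cryptography. Our way of writing an index into a random vector resembles watermarking \cite{CW}. The trimmed mean is classical, and its analysis below is a resilience argument \cite{SCV} whose last step is a form of \cite[Lemma 3]{NCN}.

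\section{The Reduction}

All three lower bounds come from one reduction, applied to different gadgets of constant size. This section describes the reduction. The proofs of its lemmas are in the appendix.

\begin{definition}
A factor $r$ is \emph{hard at error rate $\alpha$} if there is a $\nu\in(0,1/2)$ with the following property for every $\delta\ge0$. Suppose an algorithm runs in time $m^{1+\delta}\poly(d)$ and, on every input satisfying \eqref{eq:promise}, returns at most $k$ centers of cost at most $r\cdot\OPT$ with probability at least $2/3$. Then $\mathrm{LB}(\nu)$ can be solved in time $n^{1+\delta}\polylog n$ for some $\ell=\polylog n$.
\end{definition}

Under Hypothesis~\ref{hyp}, a hard factor cannot be achieved in almost-linear time. A factor that is hard at $\alpha$ is also hard at every larger error rate.

The idea is to make the best center for a predicted cluster depend on which other predicted clusters lie next to it, and to hide these adjacencies as light bulb pairs. There are three obstacles.
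\begin{enumerate}
\item One hidden pair has a negligible effect on the total cost.
\item The promise \eqref{eq:promise} refers to an exactly optimal clustering, and it must hold for every cluster.
\item The output is an unlabelled set of points. Deciding which center belongs to which cluster is itself a nearest neighbor problem, much like the one we are trying to solve.
\end{enumerate}

We first describe the gadgets in a plane with orthonormal basis $w,e$, identifying a number $t$ with the point $tw$.

\begin{definition}\label{def:models}
Fix $z\in\{1,2\}$ and a rational $\alpha\in(0,1/2)$.
\begin{enumerate}
\item A \emph{core} is a finite weighted subset of $[-1,1]$ with rational positions and weights. Its total weight is $1$, and its leftmost and rightmost points have weight $\alpha$ each. The locations $-1$ and $+1$ are its \emph{ports}.
\item There are two kinds of \emph{attachment} at a location $p$. A \emph{trap} is a \emph{heavy} point at $p$. A \emph{supply} is a point of weight $\alpha$ at $p$ together with a heavy point at $p+2e$. Points that are not heavy are \emph{light}.
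\item A \emph{type} lists what is attached at the ports $-1$ and $+1$. The \emph{long path} is the sequence of types
\[
(\text{trap},\text{supply}),\ (\text{trap},\text{none}),\ (\text{none},\text{none}),\ (\text{none},\text{trap}),\ (\text{supply},\text{trap}).
\]
The \emph{short path} consists of the middle three.
\item The \emph{models} of a path are the core with the attachments of each type on the path, and a lone attachment of each kind that the path uses. We write $K_0$ and $K_1$ for the first and last types and for their models.
\item Let $K$ be a model, and let $C$ be a finite, possibly empty, set of \emph{free centers} in a Euclidean space containing the plane. Then $F(K,C)$ is the weighted cost of the light points of $K$ when both $C$ and the heavy points of $K$ serve as centers. It is $\infty$ if there are no centers at all.
\item The \emph{intended solution} of a lone attachment has no free center. That of any other model has one free center. A trap takes the outermost core point on its side, and the free center takes all other light points.
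\end{enumerate}
\end{definition}

\begin{definition}\label{def:gadget}
A \emph{gadget} is a core and a path with the following two properties.
\begin{enumerate}
\item[(A)] There is a $\lambda>0$ such that, in every model $K$, every minimizer $C$ of $F(K,C)+\lambda|C|$ has the intended size, and every light point is strictly closest to its intended center.
\item[(B)] There are constants $g,\lambda'>0$ and $\theta<1$, positive rationals $p_0+p_1=1$, and a \emph{test} $T(C)\in[-1,1]$ such that for all $C_0,C_1$,
\[
p_0G_0(C_0)+p_1G_1(C_1)\ \ge\ g-\bigl(T(C_0)-T(C_1)\bigr),\qquad G_j(C):=F(K_j,C)+\lambda'(|C|-1).
\]
The test is computable in linear time from the pairs $(\|c\|^2,\langle c,w\rangle)$ of those $c\in C$ with $\|c\|\le\theta$.
\end{enumerate}
We write $\opt=p_0\min_cF(K_0,\{c\})+p_1\min_cF(K_1,\{c\})$. This is positive in all our gadgets.
\end{definition}

Property (A) will certify the promise. Property (B) says that a solution of average cost below $g$ must treat $K_0$ and $K_1$ differently, in a way that is visible strictly inside the unit ball.

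\begin{theorem}\label{thm:reduction}
Given a gadget, every factor $r<g/\opt$ is hard at error rate $\alpha$.
\end{theorem}

To overcome the third obstacle, we write the index of each core into its midpoint while keeping each of its two ports uniformly distributed. This uses a list-decodable code.

\begin{fact}[\cite{GS}, Reed--Solomon concatenated with Hadamard]\label{fact:code}
Fix $\gamma>0$ and a sufficiently large prime $q$. For every $N$ there is a code $\mathrm{Enc}:[N]\to[q]^L$ with $L=\polylog N$ for which two tasks take time $\polylog N$: encoding, and listing all $i$ such that $\mathrm{Enc}(i)$ agrees with a given word in at least $\gamma L$ positions.
\end{fact}

By repeating codewords, we may assume that $L$ is a perfect square and $L\ge\log^2N$. Let $D=qL$, index $D$ coordinates by $[L]\times[q]$, and put $S_i=\{(l,\mathrm{Enc}(i)_l):l\in[L]\}$. An \emph{address} is a point of $\{\pm1/\sqrt L\}^D$. We work in $\R^{D+1}$, with $e$ the last basis vector.

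Given the gadget and $r$, we choose constants in this order: a large $\Lambda$ with $p_0\Lambda,p_1\Lambda$ integral, a small $\zeta>0$, a large integer $W$, a large prime $q$, and a positive $\nu\le\zeta^2/(8q)$. We apply Fact~\ref{fact:code} with $\gamma=\kappa^4/16$, where $\kappa=(1-\theta^2)/4$.

\begin{definition}\label{def:instance}
The random instance $\mathcal D_n$ is generated as follows.
\begin{enumerate}
\item There are $p_j\Lambda n$ cores of type $K_j$ for $j=0,1$, and $n$ cores of every other type on the path. These $N$ cores receive the indices $1,\dots,N$ in uniformly random order. There are also $n$ lone attachments of each kind that the path uses.
\item Core $i$ gets an independent uniform address $x_i^+$. Flipping its signs on $S_i$ gives $x_i^-$. Put $o_i=(x_i^++x_i^-)/2$ and $w_i=(x_i^+-x_i^-)/2$, so that $\|w_i\|=1$. The core point $t$ is placed at $o_i+tw_i$, and the ports are $x_i^\pm$.
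\item An attachment of a core is placed at an independent $\nu$-noisy copy of its port. A lone attachment is placed at an independent uniform address. Heavy points have weight $W$.
\item Every core and every attachment is its own predicted cluster, and $k$ is their total number. The cores are listed by index, followed by the attachments in uniformly random order.
\end{enumerate}
\end{definition}

Clearing denominators turns the weights into multiplicities, so $m=\Theta(n)$ and $d=\polylog n$.

A \emph{component} is a core with its attachments, or a lone attachment. Its \emph{base} is $x_i^+$ or the address of the lone attachment, respectively. The instance is \emph{good} if all bases are at least $\sqrt q$ apart and every noisy copy is within $\zeta$ of its port. Addresses at Hamming distance $h$ have squared distance $4h/L$. So it suffices that $h\ge D/4$ for pairs of bases and $h\le2\nu D$ for noisy copies. By Chernoff and union bounds, the instance is good with probability $1-o(1)$.

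In a good instance, each component is a slight perturbation of its model and is far from all other components. Property (A) then removes the second obstacle.

\begin{lemma}\label{lem:valid}
A good instance satisfies \eqref{eq:promise}.
\end{lemma}

For a set of centers $C$, let $T_i$ be the test evaluated on $C$ with origin $o_i$ and axis $w_i$. Let $\overline T(K)$ be the average of $T_i$ over the cores of type $K$, and let $\Delta=\overline T(K_0)-\overline T(K_1)$. Averaging (B) shows that a cheap solution makes $\Delta$ large.

\begin{lemma}\label{lem:signal}
If the instance is good, $|C|\le k$ and $\cost(P,C)\le r\cdot\OPT$, then $\Delta\ge\epsilon:=(g-r\cdot\opt)/2$.
\end{lemma}

Among the first $D$ coordinates, $o_i$ vanishes exactly on $S_i$. A center within $\theta$ of $o_i$ keeps enough of this pattern for us to recover $i$, with no nearest neighbor search.

\begin{lemma}\label{lem:decode}
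Given the ports of all cores and at most $k$ centers, the values $T_1,\dots,T_N$ can be computed in time $n\polylog n$.
\end{lemma}

For the first obstacle, we hide the planted pair among many pairs of our own making. The clustering algorithm cannot tell them apart, so it must treat the planted pair as it treats ours. Algorithm~\ref{alg:red} gives the details.

\begin{algorithm}[t]
\caption{Solving $\mathrm{LB}(\nu)$ with a Clustering Algorithm $\mathcal A$}\label{alg:red}
\begin{algorithmic}
\Require Lists $a_1,\dots,a_{n+1}$ and $b_1,\dots,b_{n+1}$
\For{each two adjacent types $K,K'$ on the path, where $K'$ has an extra attachment at port $\sigma$}
\For{$O(\epsilon^{-4}\log n)$ rounds}
\State Turn $D$ unused coordinates of every $a_j$ and $b_j$ into an address
\State Assign $[N]$ at random to the $n+1$ vectors $a_j$ and to $N-n-1$ \emph{private} cores
\State For each $j$, build a core with port $\sigma$ at $a_j$, and give it the attachments of type $K$
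\State For each $j$, place an attachment of the extra kind at $b_j$
\State Generate the rest of $\mathcal D_n$, omitting one core of type $K'$ and its attachments
\State Run $\mathcal A$, compute all $T_i$, and let $\widetilde\Delta$ be $\Delta$ computed over the private cores only
\State Give $a_j$ the score $\widetilde\Delta\cdot T_i$, where $i$ is the index of its core
\EndFor
\State Keep the two vectors $a_j$ with the largest and the smallest average score
\EndFor
\State Compare each kept vector with every $b_j$, and return the closest pair
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Let $\mathcal A$ be the assumed algorithm. If it exceeds its time bound or returns an invalid output, we replace its output by $\emptyset$. Run $\mathcal A$ on $\mathcal D_n$, and define $s(K)=\E[\Delta\cdot\overline T(K)]$ for each type $K$. By Lemmas~\ref{lem:valid} and~\ref{lem:signal}, $\Delta\ge\epsilon$ with probability at least $2/3-o(1)$. Therefore, for large $n$,
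\[
s(K_0)-s(K_1)=\E[\Delta^2]\ge\epsilon^2/2 .
\]
The path has at most four steps, so two adjacent types $K,K'$ satisfy $|s(K)-s(K')|\ge\epsilon^2/8$. Name them so that $K'$ has the extra attachment. Then $K$ is not an end of the path.

Fix the planted indices, and consider one round for $K,K'$. The $n$ unplanted vectors $a_j$ give the $n$ cores of type $K$. The $n$ unplanted vectors $b_j$ give the $n$ lone attachments of the extra kind. The planted pair gives the omitted core of type $K'$.

Flipping the signs on $S_i$ preserves the uniform distribution, so it does not matter which port of a core is drawn first. Hence, given the assignment of indices, the instance is distributed as in Definition~\ref{def:instance}, and its law depends on the assignment only through the true type of each index. This has two consequences. The instance, together with its true types, has law $\mathcal D_n$. Moreover, given the instance, the types and the output of $\mathcal A$, the index of each $a_j$ is uniform among the indices of its true type.

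The types of the private cores are known, and at most one core of type $K_0$ or $K_1$ is not private. Thus $|\widetilde\Delta-\Delta|=O(1/n)$. The expected score is therefore $s(K')+O(1/n)$ for $a_{i^*}$, and $s(K)+O(1/n)$ for every other $a_j$.

Scores lie in $[-2,2]$, and the rounds are independent. By Hoeffding's inequality, with probability $1-o(1)$ every average score is within $\epsilon^2/32$ of its expectation. In that case $a_{i^*}$ has the largest or the smallest average, so it is kept. With probability $1-o(1)$ the planted pair is also the closest of all pairs, and then it is returned.

The algorithm uses $O(D\log n)=\polylog n$ coordinates and makes $O(\log n)$ calls to $\mathcal A$. It keeps at most eight vectors, so by Lemma~\ref{lem:decode} the remaining work is $n\polylog n$.
\end{proof}

\section{$k$-Means}

Consider the core with weights $\alpha$, $1-2\alpha$, $\alpha$ at $-1$, $0$, $1$. If there is a trap at $-1$ and a supply at $+1$, the true cluster has weight $1-2\alpha$ at $0$ and weight $2\alpha$ at $1$. Its mean is $2\alpha$ and its cost is $2\alpha(1-2\alpha)$. In the mirror image the mean is $-2\alpha$. An algorithm that cannot tell these cases apart does best by choosing $0$, and pays $2\alpha$.

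To pay less, it must move the center in the correct direction while staying within $4\alpha$ of the midpoint. We can decode such a center when $4\alpha<1$, which explains the range of $\alpha$ below.

\begin{lemma}\label{lem:meansgadget}
For $z=2$ and rational $0<\alpha<1/4$, this core and the long path form a gadget with $g=2\alpha$ and $\opt=2\alpha(1-2\alpha)$.
\end{lemma}

The matching algorithm works one cluster and one coordinate at a time, as in \cite{NCN}. Let $Q_{i,j}$ be the quantile function of the $j$-th coordinate of a uniform point of $P_i$. We output the trimmed means
\[
\widehat c_{i,j}=\frac1{1-2\alpha}\int_\alpha^{1-\alpha}Q_{i,j}(u)\,du .
\]

\begin{lemma}\label{lem:trim}
For $\alpha<1/2$ and every $i\in[k]$, $\cost(P_i^*,\{\widehat c_i\})\le\frac1{1-2\alpha}\min_c\cost(P_i^*,\{c\})$.
\end{lemma}

\begin{theorem}\label{thm:means}
For $k$-means and $0<\alpha\le1/4$, every factor $r<1/(1-2\alpha)$ is hard at error rate $\alpha$. For every $\alpha<1/2$, the factor $1/(1-2\alpha)$ is achieved deterministically in time $O(md)$.
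\end{theorem}

\begin{proof}
Choose a positive rational $\alpha'<\alpha$ with $r<1/(1-2\alpha')$, and apply Lemma~\ref{lem:meansgadget} and Theorem~\ref{thm:reduction} at $\alpha'$. For the upper bound, sum Lemma~\ref{lem:trim} over $i$. Computing $\widehat c_{i,j}$ takes two linear-time selections and one pass over $P_i$.
\end{proof}

\section{$k$-Medians}

A small mass does not move the median away from a point that holds most of the weight. We therefore split the middle point in two, so that every center between the halves serves them equally well. The hidden attachments then decide which half is the better center.

\begin{lemma}\label{lem:medgadget}
Let $z=1$ and let $0<\alpha\le1/20$ be rational. The core with weight $\alpha$ at each of $\pm1$ and weight $\frac12-\alpha$ at each of $\pm\frac14$ forms, with the long path, a gadget with $g=\frac14+\frac32\alpha$ and $\opt\le\frac14+\alpha$.
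\end{lemma}

In this example a median of $P_i$ may lie at the wrong end of $[-\frac14,\frac14]$, where it loses twice as much as the midpoint. To match the lower bound, we pull the median slightly towards the mean. The next lemma shows that this works in every dimension. The term $\beta\|c-y\|$ will account for the mislabelled points.

\begin{lemma}\label{lem:reg}
Let $V$ be a random point with finite support, let $f(y)=\E\|V-y\|$, and let $0<\beta\le1/2$. If $c$ minimizes $f(c)^2+\beta\|c-\E V\|^2$, then for all $y$,
\[
f(c)-f(y)\le\beta\|c-y\|\qquad\text{and}\qquad f(c)-f(y)+\beta\|c-y\|\le(\beta+4\beta^2)f(y).
\]
\end{lemma}

The mean is sensitive to distant false positives, so Algorithm~\ref{alg:med} first projects $P_i$ onto a large ball. As in \cite{NCN}, a sampled point serves as a rough center.

\begin{algorithm}[t]
\caption{Regularized Medians}\label{alg:med}
\begin{algorithmic}
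\Require Partition $P_1,\dots,P_k$, error rate $\alpha$, failure probability $\eta$
\For{$i\in[k]$}
\State Sample $\lceil\log_2(2k/\eta)\rceil$ points of $P_i$ independently and uniformly
\State For each sample, find the least radius of a ball around it containing $7/8$ of $P_i$
\State Let $x_0$ be the sample with the least radius $\rho$; if $\rho=0$, set $\widehat c_i=x_0$ and continue
\State Let $\pi$ be the projection onto the ball of radius $R=\rho\alpha^{-2/3}$ around $x_0$
\State Let $V=\pi(Z)$, where $Z$ is uniform on $P_i$
\State Let $\widehat c_i$ be within $\alpha^2\rho$ of the minimizer of $\Psi(c)=(\E\|V-c\|)^2+2\alpha\|c-\E V\|^2$
\EndFor
\State Return $\{\widehat c_1,\dots,\widehat c_k\}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:medalg}
Let $0<\alpha\le1/20$. Algorithm~\ref{alg:med} computes $\widehat c_i$ in time $O(|P_i|d(\poly(1/\alpha)+\log(k/\eta)))$. With probability at least $1-\eta/k$,
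\[
\cost(P_i^*,\{\widehat c_i\})\le\bigl(1+2\alpha+O(\alpha^{4/3})\bigr)\min_c\cost(P_i^*,\{c\}).
\]
\end{lemma}

\begin{theorem}\label{thm:medians}
For $k$-medians and $0<\alpha\le1/20$, every factor $r<1+2\alpha/(1+4\alpha)$ is hard at error rate $\alpha$. The factor $1+2\alpha+O(\alpha^{4/3})$ is achieved with probability $1-\eta$ in time $O(md(\poly(1/\alpha)+\log(k/\eta)))$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:medgadget} gives $g/\opt\ge1+2\alpha/(1+4\alpha)$. Apply Theorem~\ref{thm:reduction}, at a slightly smaller rational error rate if necessary. The upper bound follows from Lemma~\ref{lem:medalg} and a union bound.
\end{proof}

\section{Error Rates Close to $1/2$}

When $\alpha$ is close to $1/2$, the true center lies near a port, and a port by itself carries no information about the index of its core. We therefore move one end of the core inwards by a small distance $\tau$, which makes it decodable. We also make this end the correct center for most cores. An algorithm then has three options: pay for missing this end, pay for using it in the rare cores where it is wrong, or tell the two types apart.

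\begin{lemma}\label{lem:halfgadget}
Let $z\in\{1,2\}$, and let $\alpha\in[2/5,1/2)$ and $\tau\in(0,1/4]$ be rational. Put $\mu=1-2\alpha$ and $s=(\tau/2)^z$. The core with weights $\alpha,\mu,\alpha$ at $-1$, $-\tau/4$, $1-\tau$ forms, with the short path, a gadget with $g\ge s/3$ and $\opt\le\mu+2s^2$.
\end{lemma}

\begin{theorem}\label{thm:half}
For both $k$-means and $k$-medians, if $0<1-2\alpha\le10^{-5}$, then the factor $\frac1{30}(1-2\alpha)^{-1/2}$ is hard at error rate $\alpha$. Every constant factor is hard at error rate $1/2$.
\end{theorem}

\begin{proof}
For rational $\alpha$ with $\mu\le2^{-14}$, choose a rational $\tau$ with $\sqrt\mu\le s\le2\sqrt\mu$. Then $\tau\le1/4$, and Lemma~\ref{lem:halfgadget} gives $g/\opt\ge1/(27\sqrt\mu)$. The first claim follows from Theorem~\ref{thm:reduction}, applied at a slightly smaller rational error rate if necessary. The second follows by letting $\alpha\to1/2$.
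\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ANSW} S.~Ahmadian, A.~Norouzi-Fard, O.~Svensson, and J.~Ward. Better guarantees for $k$-means and Euclidean $k$-median by primal-dual algorithms. \emph{FOCS}, 2017.
\bibitem{AZ} J.~Alman and H.~Zhang. Generalizations of matrix multiplication can solve the light bulb problem. \emph{FOCS}, 2023.
\bibitem{CW} B.~Chen and G.~W. Wornell. Quantization index modulation: a class of provably good methods for digital watermarking and information embedding. \emph{IEEE Trans.\ Inf.\ Theory}, 2001.
\bibitem{CSMD} K.~Cheng, S.~Song, G.~Mo, and H.~Ding. Sample-and-Search: an effective algorithm for learning-augmented $k$-median clustering in high dimensions. arXiv:2603.10721, 2026.
\bibitem{Dub} M.~Dubiner. Bucketing coding and information theory for the statistical high-dimensional nearest-neighbor problem. \emph{IEEE Trans.\ Inf.\ Theory}, 2010.
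\bibitem{EFSWZ} J.~C. Ergun, Z.~Feng, S.~Silwal, D.~P. Woodruff, and S.~Zhou. Learning-augmented $k$-means clustering. \emph{ICLR}, 2022.
\bibitem{FS} C.~Fan and K.~Shin. Learning augmented graph $k$-clustering. \emph{COLT}, 2025.
\bibitem{GS} V.~Guruswami and M.~Sudan. List decoding algorithms for certain concatenated codes. \emph{STOC}, 2000.
\bibitem{HFHZXW} J.~Huang, Q.~Feng, Z.~Huang, Z.~Zhang, J.~Xu, and J.~Wang. New algorithms for the learning-augmented $k$-means problem. \emph{ICLR}, 2025.
\bibitem{JV} K.~Jain and V.~V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \emph{J.~ACM}, 2001.
\bibitem{KKK} M.~Karppa, P.~Kaski, and J.~Kohonen. A faster subquadratic algorithm for finding outlier correlations. \emph{SODA}, 2016.
\bibitem{NCN} T.~Nguyen, A.~Chaturvedi, and H.~L. Nguyen. Improved learning-augmented algorithms for $k$-means and $k$-medians clustering. \emph{ICLR}, 2023. arXiv:2210.17028.
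\bibitem{Rub} A.~Rubinstein. Hardness of approximate nearest neighbor search. \emph{STOC}, 2018.
\bibitem{SCV} J.~Steinhardt, M.~Charikar, and G.~Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. \emph{ITCS}, 2018.
\bibitem{GV} G.~Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{J.~ACM}, 2015.
\bibitem{LV} L.~G. Valiant. Functionality in neural nets. \emph{COLT}, 1988.
\end{thebibliography}

\section{Appendix}

\subsection{Missing proofs for the reduction}

In the first two proofs, costs are measured with the weights of Definition~\ref{def:instance}, and $O(\cdot)$ hides constants that depend only on the gadget. We place the model of core $i$ with origin $o_i$ and axes $w_i,e$. In a good instance, every point is within $\zeta$ of its position in the model, and within $4$ of the base of its component.

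\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Let $C$ minimize $\cost(P,C)+\lambda|C|$ over all nonempty finite sets. A minimizer exists because $P$ has finitely many partitions. Assign each weighted point to one of its nearest centers. By minimality, every center receives a point.

A point of weight $\omega$ is within $(\lambda/\omega)^{1/z}$ of its center, since otherwise opening a center on it would lower the objective. So light points are within $O(1)$ of their centers, and heavy points are within $\zeta$ of theirs once $W\ge\lambda/\zeta^z$. Different components are at least $\sqrt q-8$ apart, so for large $q$ no center serves two components. For small $\zeta$, no center serves two heavy points.

Fix a component with model $K$ and $h$ heavy points. A \emph{pattern} assigns some light points of $K$ to heavy points and partitions the others into groups. Its \emph{value} is its cost in $K$, with an optimal center for each group, plus $\lambda$ per group. The group centers of a pattern of minimum value minimize $F(K,\cdot)+\lambda|\cdot|$, and such a pattern assigns every light point to a nearest center. By (A), the intended pattern is the only one of minimum value $v^*$. There are finitely many patterns, so all others have value at least $v^*+\xi$, where $\xi>0$ depends only on the gadget.

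Our assignment induces a pattern: a light point that shares its center with a heavy point is assigned to that heavy point, and the other centers define the groups. Let $v$ be its value. Move each point to its position in the model, and move the center of each heavy point onto that heavy point. The distance from a light point to its center changes by at most $3\zeta$. Hence the component contributes at least $\lambda h+v-O(\zeta)$ to the objective.

Replacing its centers by its heavy points and the intended free center, if there is one, would make it contribute at most $\lambda h+v^*+O(\zeta)$. This would not increase the cost of any other component. So $v\le v^*+O(\zeta)$, and for small $\zeta$ the pattern is the intended one.

It follows that $C$ has one center for each predicted cluster, so $|C|=k$. Since $C$ minimizes $\cost(P,C)+\lambda|C|$, it is an optimal set of $k$ centers, and the intended partition is an optimal clustering.

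In this clustering a core loses weight at most $\alpha$, and it gains weight $\alpha$ only if it also loses weight $\alpha$. Its overlap with its optimal cluster is thus at least $1-\alpha$, and both have weight at most $1$. For an attachment, the overlap is at least $W\ge(1-\alpha)(W+\alpha)$, and both clusters have weight at most $W+\alpha$. This proves \eqref{eq:promise}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signal}]
Opening every heavy point and the best free center of every core shows that
\begin{equation}\label{eq:opt}
\OPT\le\Lambda n\,(\opt+O(\zeta))+O(n).
\end{equation}

Let core $i$ have type $K_j$ with $j\in\{0,1\}$. Let $X_i$ be its component, and let $h_i\le2$ be the number of heavy points in $X_i$. Let $B_i$ be the set of centers within distance $10$ of its base. The sets $B_i$ are disjoint when $q>400$. We claim that there is a set $C_i\subseteq B_i$ with test value $T_i$ such that
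\begin{equation}\label{eq:local}
\cost(X_i,C)+\lambda'(|B_i|-h_i-1)\ \ge\ G_j(C_i)-O(\zeta).
\end{equation}
Note that $K_j$ contains a trap, and that every light point of $K_j$ is within distance $2$ of it.

Suppose first that some heavy point of $X_i$ has no center within $\zeta$. Take $C_i=B_i$. Then $F(K_j,C_i)=O(1)$ while $\cost(X_i,C)\ge W\zeta^z$, so \eqref{eq:local} holds for large $W$.

Otherwise, obtain $C_i$ from $B_i$ by deleting one center within $\zeta$ of each heavy point. The $h_i$ deleted centers are distinct. They lie at distance at least $1-2\zeta>\theta$ from $o_i$, so the test value is unchanged. Centers outside $B_i$ are at distance at least $6$ from every point of $X_i$. Hence the distance from a light point to $C$ is at least the distance charged to it in $F(K_j,C_i)$, minus $3\zeta$. The charged distance is at most $2$, and \eqref{eq:local} follows.

Now sum \eqref{eq:local} over the $\Lambda n$ cores of types $K_0$ and $K_1$. We have $\sum_i|B_i|\le k=\sum_i(h_i+1)+O(n)$. Averaging (B) over all pairs of one core of type $K_0$ and one of type $K_1$ shows that the terms $G_j(C_i)$ sum to at least $\Lambda n(g-\Delta)$. Therefore
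\[
\cost(P,C)\ge\Lambda n\,(g-\Delta-O(\zeta))-O(n).
\]
Together with \eqref{eq:opt}, this gives $\Delta\ge g-r\cdot\opt-O(\zeta+1/\Lambda)\ge\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
It suffices to find, for one center $c$ and in time $\polylog n$, all $i$ with $\|c-o_i\|\le\theta$. Define $y\in[0,1]^D$ by $y_j=\max(0,1-\sqrt L\,|c_j|)$. The map $c\mapsto y$ is $\sqrt L$-Lipschitz, and it sends $o_i$ to the indicator vector $\mathbf 1_{S_i}$. So if $\|c-o_i\|\le\theta$, then $\|y-\mathbf 1_{S_i}\|^2\le\theta^2L$. This implies
\[
\langle y,\mathbf 1_{S_i}\rangle\ge\frac{1-\theta^2}2L=2\kappa L\qquad\text{and}\qquad\|y\|^2\le4L .
\]
Mark the coordinates with $y_j\ge\kappa$. At least $\kappa L$ coordinates of $S_i$ are marked, and at most $4L/\kappa^2$ coordinates are marked in total. So at most $\kappa L/2$ of the blocks $\{l\}\times[q]$ contain more than $8/\kappa^3$ marks.

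For each positive integer $t\le8/\kappa^3$, form the word whose $l$-th symbol is the $t$-th marked symbol of block $l$, or an arbitrary symbol if there is none. These words have at least $\kappa L/2$ agreements with $\mathrm{Enc}(i)$ in total, so one of them has at least $\kappa^4L/16=\gamma L$. We list-decode all of them using Fact~\ref{fact:code}, and check the condition $\|c-o_i\|\le\theta$ for each index returned.
\end{proof}

\subsection{Missing proofs for $k$-Means}

\begin{proof}[Proof of Lemma~\ref{lem:meansgadget}]
Consider a model with a trap at $-\sigma$, where $\sigma\in\{\pm1\}$. Serving the middle point from a heavy point costs at least $1-2\alpha>2\alpha$. Serving a light point at $\sigma$ from a heavy point costs $4\alpha$. Hence:
\begin{itemize}
\item[($*$)] If $F(K,\{c\})\le2\alpha$, then the light points at $0$ and $\sigma$ are strictly closer to $c$ than to any heavy point.
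\end{itemize}

\emph{Property (A).} Take $\lambda=1$. A lone attachment has $F(K,\emptyset)\le4\alpha<1$, so its only minimizer is $\emptyset$. Every other model has $F(K,\{0\})\le2\alpha<1$, so its minimizers have at most one center. This settles the type (none, none). If there is a trap, then $F(K,\emptyset)\ge1+2\alpha$, whereas the mean of the intended cluster gives $F<2\alpha$. So a minimizer is a single center $c$, and ($*$) applies. In particular $c\ne-\sigma$, so the point at $-\sigma$ is strictly closest to the trap. This also shows that $\opt=2\alpha(1-2\alpha)$.

\emph{Property (B).} Take $p_0=p_1=1/2$, $\lambda'=6\alpha$ and $\theta=4\alpha$. Let $T(C)=2\alpha\langle c,w\rangle$ if exactly one $c\in C$ has $\|c\|\le\theta$, and let $T(C)=0$ otherwise. Write $\sigma=+1$ for $K_0$ and $\sigma=-1$ for $K_1$. It suffices to prove
\[
G_j(C)\ge2\alpha-2\sigma T(C).
\]
The right side is at most $2\alpha+16\alpha^2\le\lambda'$, which settles the case $|C|\ge2$. For $C=\emptyset$ we have $G_j(C)=(1+6\alpha)-6\alpha=1$. For $C=\{c\}$, the cost of serving the points at $0$ and $\sigma$ from $c$ is
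\[
H(c)=(1-2\alpha)\|c\|^2+2\alpha\|c-\sigma w\|^2=2\alpha+\|c\|^2-4\alpha\sigma\langle c,w\rangle .
\]
If $\|c\|\le4\alpha<1$, these points are closest to $c$, so $G_j(C)=H(c)\ge2\alpha-2\sigma T(C)$. If $\|c\|>4\alpha$, then $T(C)=0$ and $H(c)>2\alpha$, so ($*$) gives $G_j(C)>2\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
By \eqref{eq:promise}, the uniform distributions on $P_i$ and $P_i^*$ have total variation distance at most $\alpha$. Fix a coordinate $j$. Let $Q^*$, $\bar x$ and $v$ be the quantile function, mean and variance of this coordinate on $P_i^*$. The two distribution functions differ by at most $\alpha$, so
\[
Q^*(u-\alpha)\le Q_{i,j}(u)\le Q^*(u+\alpha)\qquad\text{for }\alpha<u<1-\alpha .
\]
Thus $\widehat c_{i,j}$ lies between the averages of $Q^*$ over $(0,1-2\alpha)$ and over $(2\alpha,1)$. For any interval $J\subseteq(0,1)$ of length $1-2\alpha$, Cauchy--Schwarz gives
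\[
\Bigl|\int_J(Q^*-\bar x)\Bigr|=\Bigl|\int_0^1\bigl(\mathbf 1_J-(1-2\alpha)\bigr)(Q^*-\bar x)\Bigr|\le\sqrt{2\alpha(1-2\alpha)\,v}.
\]
Hence $(\widehat c_{i,j}-\bar x)^2\le2\alpha v/(1-2\alpha)$. The average cost of $P_i^*$ in coordinate $j$ is $v+(\widehat c_{i,j}-\bar x)^2\le v/(1-2\alpha)$. Summing over $j$ proves the lemma.
\end{proof}

\subsection{Missing proofs for $k$-Medians}

\begin{proof}[Proof of Lemma~\ref{lem:medgadget}]
Put $b=\frac12-\alpha$. Since $\alpha\le1/20$, we have $g<\frac34b$. The points $\pm\frac14$ are at distance at least $\frac34$ from every heavy point, and serving both from $c$ costs at least $2b\|c\|$. So in every model with a core:
\begin{itemize}
\item[($**$)] If $F(K,\{c\})\le g$, then both points $\pm\frac14$ are strictly closest to $c$, and $\|c\|<\frac38$.
\end{itemize}

\emph{Property (A).} Take $\lambda=1/2$. A lone attachment has $F(K,\emptyset)\le2\alpha<\lambda$. Every other model has $F(K,\{0\})\le g<\lambda$ and $F(K,\emptyset)\ge2b+2\alpha=1>g+\lambda$. So a minimizer is a single center $c$, and ($**$) applies. A light point at a port with no trap is within $11/8$ of $c$, and at distance at least $2$ from every heavy point. A light point at a trap is strictly closest to the trap, since $\|c\|<1$. The centers $\frac14$ for $K_0$ and $-\frac14$ for $K_1$ give $\opt\le\frac b2+2\alpha\cdot\frac34=\frac14+\alpha$.

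\emph{Property (B).} Take $p_0=p_1=\lambda'=\theta=1/2$. Let $T(C)=\alpha\langle c,w\rangle$ if exactly one $c\in C$ has $\|c\|\le\theta$, and let $T(C)=0$ otherwise. With $\sigma=+1$ for $K_0$ and $\sigma=-1$ for $K_1$, it suffices to prove $G_j(C)\ge g-2\sigma T(C)$.

If $|C|\ne1$, then $G_j(C)\ge1/2\ge g+\alpha$, which is enough. If $C=\{c\}$ with $\|c\|>1/2$, then $T(C)=0$, and ($**$) gives $G_j(C)>g$. If $C=\{c\}$ with $\|c\|\le1/2$, then $c$ is a nearest center for the points at $\pm\frac14$ and at $\sigma$. In that case
\[
G_j(C)\ge\frac b2+2\alpha\|c-\sigma w\|\ge\frac b2+2\alpha\bigl(1-\sigma\langle c,w\rangle\bigr)=g-2\sigma T(C).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
If $f(c)=0$, then $f(y)=\|c-y\|$ and both claims are immediate. Otherwise put $v=(\E V-c)/f(c)$, so that $\|v\|\le1$. By the optimality of $c$, the vector $\beta v$ is a subgradient of $f$ at $c$. This gives the first claim. It also means that there is a random vector $U$, determined by $V$, with
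\[
\|U\|\le1,\qquad\langle U,V-c\rangle=\|V-c\|,\qquad\E U=-\beta v .
\]
Write $y-c=hu$, where $h\ge0$ and $\|u\|=1$. Put $t=\|v-u\|\in[0,2]$. Then
\[
\langle v-u,v\rangle=\frac{t^2+\|v\|^2-1}2\ge\frac{t^2-1}{2}\ge t-1 .
\]
The vector $U+\beta(v-u)$ has norm at most $1+\beta t$ and mean $-\beta u$. Therefore
\[
(1+\beta t)f(y)\ge\E\langle U+\beta(v-u),V-y\rangle=f(c)\bigl(1+\beta\langle v-u,v\rangle\bigr)+\beta h\ge Af(c)+\beta h,
\]
where $A=1+\beta(t-1)\in[1-\beta,1+\beta]$. Since $1+\beta t=A+\beta$, this rearranges to
\[
f(c)-f(y)\le\beta\,(f(y)-h)/A .
\]
In particular $f(c)\le2f(y)$. The triangle inequality gives $|f(y)-h|\le f(c)$, and we have $|1/A-1|\le2\beta$. Hence $f(c)-f(y)\le\beta(f(y)-h)+4\beta^2f(y)$, which is the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:medalg}]
Let $X$ be uniform on $P_i^*$, let $y$ be a geometric median of $P_i^*$, and put $s=\E\|X-y\|$. The laws of $X$ and $Z$ have total variation distance at most $\alpha$. By Markov's inequality, at least a $15/16-\alpha\ge7/8$ fraction of $P_i$ lies within $16s$ of $y$. With probability at least $1-\eta/k$ we sample such a point, and then $\rho\le32s$. We condition on this event.

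\emph{Locating the centers.} If a random point $Y$ is within $\rho$ of $x_0$ with probability at least $p$, then the triangle inequality gives, for all $x$,
\begin{equation}\label{eq:robust}
\E\|Y-x\|-\E\|Y-x_0\|\ge(2p-1)\|x-x_0\|-2p\rho .
\end{equation}
Taking $Y=X$, $p=3/4$ and $x=y$ yields $\|y-x_0\|\le3\rho$. This settles the case $\rho=0$, so assume $\rho>0$.

Let $c$ be the minimizer of $\Psi$, and let $f$ be as in Lemma~\ref{lem:reg} with $\beta=2\alpha$. That lemma gives $f(c)-f(x_0)\le2\alpha\|c-x_0\|$. Taking $Y=V$, $p=7/8$ and $x=c$ in \eqref{eq:robust} then yields $\|c-x_0\|\le3\rho$. Note also that $3\rho\le R/2$.

\emph{The cost.} Let $\phi(x)=\|x-c\|-\|x-y\|$. Since $|\phi|\le\|c-y\|$,
\[
\E\phi(X)\le\E\phi(Z)+2\alpha\|c-y\| .
\]
Suppose that $x=x_0+tu$ with $\|u\|=1$ and $t\ge R$. Then $\|x-c\|=t-\langle u,c-x_0\rangle+O(\rho^2/R)$, and the same expansion holds with $y$ in place of $c$. So $|\phi(x)-\phi(\pi(x))|=O(\rho^2/R)$. Any such $x$ is at distance at least $R/2$ from $y$, so $\Pr[\pi(Z)\ne Z]\le\alpha+2s/R$. It follows that
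\[
\E\phi(Z)\le\E\phi(V)+O\Bigl(\frac{\rho^2}R\Bigl(\alpha+\frac sR\Bigr)\Bigr)=f(c)-f(y)+O(\alpha^{4/3}s).
\]
The map $\pi$ is $1$-Lipschitz and fixes $y$, and its image has diameter $2R$. Therefore
\[
f(y)=\E\|\pi(Z)-y\|\le\E\|\pi(X)-y\|+2\alpha R\le s+O(\alpha^{1/3}s).
\]
Combining the last three displays with Lemma~\ref{lem:reg},
\[
\E\phi(X)\le(2\alpha+16\alpha^2)f(y)+O(\alpha^{4/3}s)\le\bigl(2\alpha+O(\alpha^{4/3})\bigr)s .
\]
Replacing $c$ by $\widehat c_i$ adds at most $\alpha^2\rho=O(\alpha^2s)$ to the average cost.

\emph{The running time.} Each sample is processed by selection in time $O(|P_i|d)$. On the ball of radius $3\rho$ around $x_0$, the function $\Psi$ is convex and $O(R)$-Lipschitz. So $t$ steps of projected subgradient descent find a point $c'$ with $\Psi(c')-\Psi(c)=O(R\rho/\sqrt t)$. By strong convexity, $\Psi(c')-\Psi(c)\ge2\alpha\|c'-c\|^2$. Hence $t=\poly(1/\alpha)$ steps suffice, and each takes time $O(|P_i|d)$.
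\end{proof}

\subsection{Missing proof for error rates close to $1/2$}

\begin{proof}[Proof of Lemma~\ref{lem:halfgadget}]
Here $K_0$ has a trap at $-1$, $K_1$ has a trap at $+1$, and $\mu\le\alpha/2$. Let $K$ be the model with no attachment. Direct computation gives
\begin{align*}
F(K_0,\{1-\tau\})&=\mu(1-3\tau/4)^z, & F(K_0,\emptyset)&=\alpha(2-\tau)^z+\mu(1-\tau/4)^z,\\
F(K_1,\{-1\})&=\alpha\tau^z+\mu(1-\tau/4)^z, & F(K_1,\emptyset)&=\alpha\tau^z+\alpha2^z+\mu(1+\tau/4)^z,
\end{align*}
and $F(K,\{-\tau/4\})\le\alpha(2-\tau)^z$.

\emph{Property (A).} Take $\lambda=\alpha(2-\tau)^z+\mu\tau/4$. The lone trap has no light points, so its only minimizer is $\emptyset$. The three one-center values above are less than $\lambda$. In each displayed row, the second value exceeds the first by at least $\alpha(2-\tau)^z+\mu\tau/2>\lambda$. So in every model with a core, a minimizer is a single center $c$.

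In $K_0$, serving the middle or the right point from the trap costs more than $F(K_0,\{1-\tau\})$. Both points are therefore strictly closest to $c$. Then $c\ne-1$, and the left point is strictly closest to the trap.

In $K_1$, we have $F(K_1,\{c\})\le F(K_1,\{-1\})<\alpha$, so $c$ is within distance $1$ of the left point. The right point is then strictly closest to the trap and pays $\alpha\tau^z$. The middle point thus pays at most $\mu(1-\tau/4)^z$, which is less than it would pay at the trap.

\emph{Property (B).} Take $\lambda'=\alpha$, $\theta=1-\tau/2$, $p_0=1/(1+s)$, $p_1=s/(1+s)$ and $g=\alpha s/(1+s)$. Let $I(C)=1$ if some center is within $\tau/2$ of the point $1-\tau$, and let $I(C)=0$ otherwise. Set $T=gI$. We claim that
\[
G_0(C)\ge\alpha s\,(1-I(C))\qquad\text{and}\qquad G_1(C)\ge\alpha I(C).
\]
For $C=\emptyset$ we have $I(C)=0$, and both left sides are at least $3\alpha/4\ge\alpha s$. For $|C|\ge2$, both left sides are at least $\alpha$. For $|C|=1$, both are nonnegative; moreover, the right point of $K_0$ pays at least $\alpha s$ if $I(C)=0$, and the left point of $K_1$ pays at least $\alpha$ if $I(C)=1$. This proves the claim. Since $p_0\alpha s=p_1\alpha=g$, property (B) follows.

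Finally, $s\le1/8$ and $\alpha\ge2/5$ give $g\ge s/3$, and $\opt\le\mu+p_1\alpha\tau^z\le\mu+2s^2$.
\end{proof}

\end{document}
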